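# Content Versus Timing: The Control Capacity of Full-Attention Transformers in Dialogue

Claude

*Autonomous unpublished manuscript*

## Abstract

A sampling-based audit shows which outputs a language model reaches under one distribution of prompts. It does not show what the best user could achieve. We answer this question, asymptotically in the length of the dialogue, for transformers with fixed weights, full causal softmax attention, and rotary or no positional encoding. Replies have a fixed length, follow a fixed delimiter token, and are sampled at positive temperature. The *control capacity* is the logarithm of the number of outcomes that a user can reliably force, under the most favorable readout of the replies.

Suppose the model samples $T$ tokens in a dialogue of length at most $n\ge CT$. If message lengths are prescribed in advance, the capacity of every such transformer is $O(\min\{T,\,T^{1/3}\log^{2/3}(n/T)\})$. For almost every choice of weights in a standard architecture, suitable prescribed lengths attain this order. Without positional encoding, the same law holds when the user chooses the lengths freely. With rotary encoding it fails: almost every model then has capacity $\Theta(T)$, attained by messages that, after a fixed opening, differ only in length. All constants depend on the model.

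## 1 Introduction

A person who converses with a language model is acting as a controller. Cheng et al. (2026) formalized this view and asked whether generative models are controllable at all. Their Monte Carlo bounds estimate reachable and controllable sets for one input distribution and one readout, and they point out that the guarantees do not carry over to other choices. Their experiments find control to be fragile, and the relative value of examples and feedback to vary between models. The underlying question concerns *all* strategies of the user, and black-box sampling cannot settle it.

We use the architecture to treat all strategies and all readouts at once. We count the outcomes that a user can force with high probability, and call the logarithm of this number the **control capacity**. A model that could be told what to say at every turn would have capacity proportional to the number $T$ of tokens it generates.

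Our setting is a fixed transformer with full causal softmax attention and either rotary or no positional encoding. The dialogue has $r$ turns and at most $n$ tokens. Each reply has $\ell$ tokens and follows a fixed delimiter. Write $T=r\ell$ and $\Lambda=\log(n/T)$, and assume that $n/T$ exceeds a suitable constant. Our contributions are the following.

- **A cube-root limit for every transformer.** With sampled replies and prescribed message lengths, the capacity is $O(T^{1/3}\Lambda^{2/3})$ (Theorem 1). This covers feedback strategies and norm-bounded soft prompts. Without positional encoding it covers freely chosen lengths too. A single prompt of any length has capacity only polylogarithmic in $T$.

- **A matching lower bound for almost every transformer.** For almost all weights of a standard architecture and all large $r$, some prescribed lengths give capacity $\Omega(\min\{r,T^{1/3}\Lambda^{2/3}\})$ (Theorem 2). One readout works for all initial prompts of length at most $T^{1/4}$. The exponent $1/3$ does not depend on depth, width or vocabulary.

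- **A timing channel in rotary models.** If the user may choose message lengths, almost every standard rotary transformer has capacity $\Omega(r)$ (Theorem 3). After one fixed opening, it suffices to send short runs of a single filler token.

- **Deterministic decoding.** With prescribed lengths and a sampling seed known to the user, the cube root becomes a square root. Under greedy decoding, control at a linear rate requires logit margins as small as $O(\log(n)/T)$ (Theorem 4).

For long dialogues with short replies, these results separate two ways of steering a model. The content of the messages carries a vanishing amount of control per turn, unless the total length is exponential in $T$. In a generic rotary model, the lengths of the messages carry a constant amount per turn.

## 2 Related Work

**Controllability of language models.** Soatto et al. (2023) and Bhargava et al. (2023) introduced control-theoretic formulations of prompting. Cheng et al. (2026) gave the dialogue formulation that we build on, and Amo Alonso and Pavone (2026) survey the area. Measuring control by a channel capacity is the idea behind empowerment (Klyubin et al., 2005). To our knowledge, no growth rate was known for the controllable set of a transformer in dialogue.

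**Limits of softmax attention.** Hahn (2020) showed that bounded attention dilutes the influence of each token. Pasten et al. (2025) proved a continuity theorem of this kind for causal models, and Xiang (2026) studies how a prompt is forgotten. Our Lemma 1 is a quantitative version of this known phenomenon. Blumer et al. (2026) use the slow drift of the attention cache, and averages over rotary phases, to study the long-run behavior of transformers. Both ingredients also appear here.

The closest counting results are those of Meyer et al. (2025, 2026), who use packing arguments to bound what one prompt can elicit. The later paper assumes finite precision and treats greedy decoding. We work in exact arithmetic, allow the user to intervene at every turn, and prove matching lower bounds for generic weights.

**Information-theoretic tools.** Balancing metric entropy against statistical error follows Yang and Barron (1999), and $1/3$ is the familiar exponent for Lipschitz functions. Our codes for Lipschitz paths and entire functions follow Kolmogorov and Tikhomirov (1959). Lemma 4 is a causal relative of the multiscale approximation of Birman and Solomjak (1967). The lower bounds use standard coding arguments (Cover and Thomas, 2006). Timing channels are classical in other systems (Anantharam and Verdú, 1996).

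## 3 Problem Formulation

### 3.1 Dialogue with a Transformer as a Control Process

**Transformer.** The vocabulary $\Sigma$ is finite and contains three distinct tokens $\mathtt a,\mathtt b,\bot$. On input $x_1\cdots x_t$, set $h_s^0=\mathsf e(x_s)\in\mathbb R^D$. For each layer $\lambda=1,\dots,L$ and each head $g$ of that layer, define

$$
q_{g,s}=R_g^s\,\mathsf q_g(h_s^{\lambda-1}),\qquad k_{g,s}=R_g^s\,\mathsf k_g(h_s^{\lambda-1}),\qquad v_{g,s}=\mathsf v_g(h_s^{\lambda-1}),
$$

$$
o_{g,s}=\frac{\sum_{i\le s}e^{\langle q_{g,s},k_{g,i}\rangle}v_{g,i}}{\sum_{i\le s}e^{\langle q_{g,s},k_{g,i}\rangle}},\qquad h_s^\lambda=F_\lambda\big(h_s^{\lambda-1},(o_{g,s})_g\big).
$$

The next token is drawn from the softmax of $z_t=\mathsf u(h_t^L)\in\mathbb R^\Sigma$, with the temperature absorbed into $\mathsf u$. The maps $\mathsf q_g,\mathsf k_g,\mathsf v_g,F_\lambda,\mathsf u$ are locally Lipschitz, and each $R_g$ is an orthogonal $d\times d$ matrix. The model is *position-free* if every $R_g$ is the identity, and *rotary* otherwise (Su et al., 2024).

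**Standard architecture.** Statements about almost every transformer refer to the usual pre-norm residual architecture, with any fixed positive sizes, temperature and matrices $R_g$. Its components are:

- RMS normalization with learned gains and a positive stabilizing constant;
- linear query, key, value and output projections, with or without query-key normalization;
- MLPs with a real-analytic activation, such as GELU or gated SiLU;
- a final normalization and a linear unembedding, tied or untied.

"Almost every" refers to Lebesgue measure on the weights.

**Definition 1 (Dialogue).** A dialogue starts from an initial prompt $x_0\in\Sigma^*$. In each of $r$ turns, the user appends a message in $\Sigma^*$, the template appends $\bot$, and the model generates $\ell$ tokens. The total length is at most $n$. The replies form a string $y\in\Sigma^T$, where $T=r\ell$.

**Controllers and schedules.** A *controller* $\pi$ chooses each message from everything that precedes it. It may be randomized and may depend on the weights. We write $P_{x_0,\pi}$ for the resulting law of $y$. A *schedule* prescribes the positions of the $r$ template delimiters. A controller that follows a schedule chooses the content of its messages, but not their lengths.

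Throughout, $n\ge3T$ and $\Lambda=\log(n/T)\ge1$. Constants depend only on the transformer.

### 3.2 Reachability, Controllability and Capacity

A *readout* is any map $\Psi$ from $\Sigma^T$ to a finite set of outcomes. It sees only the replies. Let $\mathcal X_0$ be the set of initial prompts of length at most $T^{1/4}$. Every fixed prompt belongs to $\mathcal X_0$ once $T$ is large.

**Definition 2 (Reachable and controllable sets).** Fix a class $\Pi$ of controllers and $p\in(0,1]$. The set $\mathcal R_p$ consists of the outcomes that some $\pi\in\Pi$ produces with probability at least $p$ from *some* initial prompt. The set $\mathcal C_p$ consists of the outcomes for which such a controller exists from *every* $x_0\in\mathcal X_0$.

An input distribution is a randomized controller. Thus $\mathcal R_p$ contains the $p$-approximate reachable sets of Cheng et al. (2026) for all input distributions in $\Pi$ at once. Taking $p$ close to one separates control from luck.

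**Definition 3 (Control capacity).** Set $\mathrm{Cap}(\Pi)=\log\max_\Psi|\mathcal C_{0.9}|$. We write $\mathrm{Cap}_{\rm free}$ when $\Pi$ contains all controllers. We write $\mathrm{Cap}_{\rm sched}$ for the maximum, over schedules, of the capacity of the controllers that follow the schedule.

## 4 Limits on Reachability for Every Transformer

### 4.1 One Distribution Dominates All Controllers

**Theorem 1 (Upper bounds).** *For every transformer there is a constant $C$ with the following property. Consider either of two cases.*

*(a) $\Pi$ contains all controllers, and $\Gamma=r\log^{d+1}(2T)$.*

*(b) $\Pi$ consists of the controllers that follow one schedule, or the model is position-free and $\Pi$ contains all controllers. Here $\Gamma=T^{1/3}\Lambda^{2/3}$.*

*Then there is a probability distribution $Q$ on $\Sigma^T$ such that*

$$
P_{x_0,\pi}(A)^2\le e^{C\Gamma}\,Q(A)\qquad\text{for all }x_0,\ \pi\in\Pi,\ A\subseteq\Sigma^T .
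$$

Proof in Appendix B.

The proof uses only one property of the user's tokens: their keys and values are bounded. The theorem therefore remains true if the user may set the keys and values at message positions to arbitrary vectors of bounded norm. The constant then also depends on that bound. In particular, the limit does not come from the discrete bottleneck identified by Cheng et al. (2026).

### 4.2 Coverage and Calibration

**Corollary 1.** *In either case of Theorem 1:*

*(i) Every readout satisfies $|\mathcal R_p|\le p^{-2}e^{C\Gamma}$. Hence $\mathrm{Cap}(\Pi)=O(\Gamma)$.*

*(ii) Suppose the readout assigns a binary attribute to each of the $r$ replies. The user is given, in advance, a uniformly random requested value for each attribute. Under any strategy in $\Pi$, the expected fraction of satisfied requests is at most $\frac12+O(\sqrt{\Gamma/r})$.*

Proof in Appendix B.4.

Take case (b), with $\ell$ fixed and $\Lambda=o(r)$. Then only a fraction $2^{-r(1-o(1))}$ of the attribute patterns can be forced, and the accuracy on random requests tends to that of guessing.

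## 5 Controllability for Almost Every Transformer

### 5.1 Control Through Content

**Theorem 2 (Cube-root law).** *For almost every transformer of a standard architecture there are $c,C,r_0>0$ such that, for all $r\ge r_0$, $\ell\ge1$ and $n\ge CT$,*

$$
c\min\{r,\ T^{1/3}\Lambda^{2/3}\}\ \le\ \mathrm{Cap}_{\rm sched}\ \le\ C\min\{r\log^{d+1}(2T),\ T^{1/3}\Lambda^{2/3}\}.
$$

*For position-free models the same bounds hold for $\mathrm{Cap}_{\rm free}$. The lower bound is attained by controllers that never read the replies.*

Proof in Appendix D.2.

The capacity is also at most $T\log|\Sigma|$. For fixed $\ell$ it is therefore of exact order $\min\{T,T^{1/3}\Lambda^{2/3}\}$.

The theorem gives an asymptotic comparison of examples and feedback. With $r=1$, a prompt containing any number of examples is worth at most polylogarithmically many bits. Each turn is worth between a constant and a polylogarithmic number of bits, until the total reaches $T^{1/3}\Lambda^{2/3}$. Once $r$ exceeds that level, reading the replies improves the capacity by at most a constant factor. The gain comes from interleaving messages with replies.

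**Example 1 (The exponent, informally).** Moving the next-token distribution by $\varepsilon$ takes a message whose length is about an $\varepsilon$ fraction of the context. The context can grow from about $T$ to $n$ tokens, which allows $k\approx\Lambda/\varepsilon$ such moves. Each move becomes visible after about $\varepsilon^{-2}$ sampled tokens. Setting $k\varepsilon^{-2}\approx T$ gives $k\approx T^{1/3}\Lambda^{2/3}$.

### 5.2 Control Through Timing

Theorem 1(b) restricts message lengths only for rotary models. That restriction is necessary.

**Theorem 3 (Timing channel).** *For almost every rotary transformer of a standard architecture there are $c,C,r_0,U>0$ such that, for all $r\ge r_0$, $\ell\ge1$ and $n\ge CT$,*

$$
\mathrm{Cap}_{\rm free}\ge c\,r .
$$

*The controllers share one opening of length $O(T)$. After it, every message is $\mathtt a^u$ for some $u<U$.*

Proof in Appendix D.3.

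The opening is a pattern tuned to one rotary frequency. It makes the next-token distribution oscillate with the position, and the user selects a phase by adding filler tokens. Padding every message to a prescribed length closes this channel, by Theorem 1(b).

## 6 Deterministic Decoding

Sampling can be implemented by choosing the token that maximizes the logit plus independent standard Gumbel noise. Let $\xi$ denote the noise for all $T$ steps. If $\xi$ is drawn once and revealed to the user, the dialogue becomes deterministic.

**Theorem 4 (Known seeds and greedy decoding).**

*(a) For every transformer and every schedule, the expected number of reply strings that the user can produce given $\xi$ is at most*

$$
\exp\big(C\min\{r\log^{d+1}(2T),\ \sqrt{T\Lambda}\}\big).
$$

*(b) For almost every transformer of a standard architecture, and all $r\ge r_0$ and $n\ge CT$, there is a schedule with the following property. For each $x_0\in\mathcal X_0$, with probability at least $0.9$ over $\xi$, the user can produce at least $\exp(c\min\{r,\sqrt{T\Lambda}\})$ reply strings from $x_0$.*

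*(c) For every transformer, every schedule and every $\gamma\in(0,1]$, at most $\exp(C\log(n)/\gamma)$ reply strings can be produced by greedy decoding with a logit margin of at least $\gamma$ at every step.*

Proof in Appendix E.

**Example 2 (The margin is needed).** One layer of uniform attention can make the logit difference between two reply tokens equal to $(\#\mathtt a-\#\mathtt b)/t$. Messages of two tokens can hold the numerator at either $+1$ or $-1$. Greedy decoding then produces any binary string, with margins of order $1/t$.

## 7 Limitations and Conclusion

**Limitations.** The results are asymptotic, and we report no experiments. Our constants grow at least exponentially with the range of the attention logits, so we make no numerical claim about deployed context lengths. Sliding windows, unbounded recency biases, length-dependent logit scaling and truncated sampling are not covered. Neither is steering applied at the delimiter or at the model's own positions.

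The lower bounds use schedules and readouts constructed for the purpose. They do not say that a given semantic attribute is controllable. We also do not determine the exact power of the logarithm when the number of turns is small.

**Conclusion.** For almost every standard full-attention transformer, and replies of fixed length, we have determined the order of the control capacity over all strategies and readouts. Message content obeys a cube-root law, whereas rotary encodings give a linear rate through message lengths. An audit that varies only the content of messages can therefore miss most of the controllable set.

## References

- C. Amo Alonso and M. Pavone. Controllable AI: Generative models as dynamical systems that we can control. arXiv:2611.35180, 2026.
- V. Anantharam and S. Verdú. Bits through queues. *IEEE Transactions on Information Theory*, 42, 1996.
- A. Bhargava et al. What's the magic word? A control theory of LLM prompting. arXiv:2310.04444, 2023.
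- M. Sh. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik*, 73, 1967.
- K. Blumer, D.-C. Juan, J. Kleinberg, R. Kumar, C. Rashtchian and A. Tomkins. Asymptotic behavior of transformers. arXiv:2610.19358, 2026.
- E. Cheng, C. Amo Alonso, F. Danieli, A. Blaas, L. Zappella, P. Rodríguez and X. Suau. GenCtrl – A formal controllability toolkit for generative models. arXiv:2601.05637, 2026.
- T. Cover and J. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.
- M. Hahn. Theoretical limitations of self-attention in neural sequence models. *TACL*, 8, 2020.
- A. Klyubin, D. Polani and C. Nehaniv. Empowerment: A universal agent-centric measure of control. *IEEE Congress on Evolutionary Computation*, 2005.
- A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14, 1959.
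- M. Meyer et al. Memory limitations of prompt tuning in transformers. arXiv:2509.00421, 2025.
- M. Meyer, M. Michelessa, C. Chaux and V. Y. F. Tan. How many different outputs can a transformer generate? *ICML*, 2026. arXiv:2605.22223.
- B. Mityagin. The zero set of a real analytic function. *Mathematical Notes*, 107, 2020.
- H. Pasten, F. Urrutia, H. Jimenez, C. B. Calderon, C. Rojas and A. Kozachinskiy. Continuity and isolation lead to doubts or dilemmas in large language models. arXiv:2505.10606, 2025.
- S. Soatto et al. Taming AI bots: Controllability of neural states in large language models. arXiv:2305.18449, 2023.
- J. Su et al. RoFormer: Enhanced transformer with rotary position embedding. *Neurocomputing*, 568, 2024.
- S. Xiang. A conditional no-hair theorem for transformers: How language models forget their prompt. arXiv:2610.24133, 2026.
- Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27, 1999.

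# Appendix

Appendix A collects basic estimates for attention, and Appendix B proves the upper bounds. Appendix C computes the first-order effect of a message and shows that it is generically nonzero. Appendix D turns this effect into controllers. Appendix E treats deterministic decoding. The constants $C,c$ may change from line to line.

## A Preliminaries

Let $\mathcal K_0=\mathsf e(\Sigma)$. Given the compact set $\mathcal K_{\lambda-1}$, choose closed balls $\mathcal V_g\supseteq\mathsf v_g(\mathcal K_{\lambda-1})$ and put $\mathcal K_\lambda=F_\lambda(\mathcal K_{\lambda-1}\times\prod_g\mathcal V_g)$. Attention outputs are convex combinations of values, so $h_s^\lambda\in\mathcal K_\lambda$ for inputs of any length. All maps are Lipschitz on these sets. Let $\rho\ge1$ bound the norms of the queries and keys they generate, and of all points of the $\mathcal V_g$.

Let $\mu$ be a finite nonnegative measure on $\{|k|\le\rho\}\times\mathcal V_g$, with total mass $|\mu|$. Define

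$$
\operatorname{Att}(\mu,q)=\frac{\int e^{\langle q,k\rangle}v\,d\mu}{\int e^{\langle q,k\rangle}d\mu},\qquad 
\|\mu\|=\sup_{|q|\le\rho}\Big|\int e^{\langle q,k\rangle}(1,v)\,d\mu\Big| .
$$

If $\mu=0$, let $\operatorname{Att}(\mu,q)$ be the center of $\mathcal V_g$. We use $\|\cdot\|$ for signed measures too. For $\mu\neq0$ and $|q|,|q'|\le\rho$,

$$
|\operatorname{Att}(\mu,q)-\operatorname{Att}(\mu',q')|\le C|q-q'|+C\,\|\mu-\mu'\|/|\mu| .\tag{A.1}
$$

For the first term, the derivative in $q$ is a covariance of bounded variables. For the second, write the two ratios at $q'$ as $N/Z$ and $N'/Z'$. Then

$$
\frac NZ-\frac{N'}{Z'}=\frac{N-N'}{Z}+\frac{N'}{Z'}\cdot\frac{Z'-Z}{Z},\qquad Z\ge e^{-\rho^2}|\mu| .
$$

If $\mu'=0$, the bound holds because $\|\mu\|\ge|\mu|$.

For a multi-index $\alpha\in\mathbb N^d$, the *monomials of index $\alpha$* are $(k/\rho)^\alpha$ and its products with the coordinates of $v/\rho$. They are bounded by $1$. Expanding the exponential gives

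$$
\|\mu\|\le C\sum_\alpha\frac{\rho^{2|\alpha|}}{\alpha!}\max_{\varphi\text{ of index }\alpha}|\mu(\varphi)| .\tag{A.2}
$$

**Lemma 1 (Dilution).** *Let $x,x'$ have length $t$ and differ in at most $m$ positions. At every position $s$ with $x_s=x'_s$, their hidden states and logits differ by at most $C(m/s)^{3/4}$. If $x,x'$ differ only at positions $\ge t/2$, the bound $Cm/t$ also holds.*

*Proof.* Let $D_s^\lambda$ be the distance between the hidden states. By (A.1),

$$
D_s^\lambda\le C\Big(D_s^{\lambda-1}+\frac1s\sum_{i\le s}D_i^{\lambda-1}\Big).
$$

Take $f(s)=(m/s)^{3/4}$ for the first claim and $f(s)=2m/t$ for the second. The fraction of differing positions among the first $s$ is at most $f(s)$. Moreover $\frac1s\sum_{i\le s}f(i)\le4f(s)$. Induction on $\lambda$ gives $D_s^\lambda\le C(\mathbf 1[x_s\ne x'_s]+f(s))$. ∎

## B Reachability: Theorem 1

Let $t_i$ be the position of the token that precedes $y_i$, so that $t_i\ge i$. This token is $\bot$ or $y_{i-1}$, and is determined by $i$ and $y_{<i}$.

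### B.1 Causal covers

A *surrogate* assigns a logit vector in $\mathsf u(\mathcal K_L)$ to every $i\le T$ and every $y_{<i}$. Sampling from it defines a law on $\Sigma^T$.

A *causal cover* of a class of dialogues is a finite family $\mathcal S$ of surrogates, with one surrogate assigned to each dialogue. We require that the logit vector $\hat z_i$ it gives along the dialogue be determined by the part of the dialogue before $y_i$. The errors of the cover are $e_i=|z_{t_i}-\hat z_i|_\infty$.

**Lemma 2.** *Suppose $\sum_ie_i^2\le V$ on every dialogue in the class. Let $Q$ be the average of the laws of the surrogates. Then $P(A)^2\le|\mathcal S|\,e^{CV}Q(A)$ for every initial prompt and controller that stay in the class.*

*Proof.* A randomized controller is a mixture of deterministic ones, so assume the controller is deterministic. Then $y$ determines the dialogue. By causality, $p_i=\operatorname{softmax}(z_{t_i})$ and $\hat p_i=\operatorname{softmax}(\hat z_i)$ are functions of $y_{<i}$.

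Put $\hat P(y)=\prod_i\hat p_i(y_i)$. This is the probability of $y$ under one of the surrogates, so $\hat P(y)\le|\mathcal S|Q(y)$.

The ratio $p_i/\hat p_i$ lies in $[e^{-2e_i},e^{2e_i}]$, and $e_i\le C$. Hence

$$
\chi_i:=\sum_{\tau\in\Sigma}\frac{p_i(\tau)^2}{\hat p_i(\tau)}\le1+(e^{2e_i}-1)^2\le e^{Ce_i^2}.
$$

Summing over $y_T,y_{T-1},\dots,y_1$ in turn gives

$$
\sum_y\prod_i\frac{p_i(y_i)^2}{\hat p_i(y_i)\,\chi_i}=1 .
$$

Therefore $\sum_yP(y)^2/\hat P(y)\le e^{CV}$. By Cauchy–Schwarz, $P(A)^2\le e^{CV}\hat P(A)$. ∎

### B.2 Describing the cache once per turn

**Lemma 3.** *The class of all dialogues has a causal cover with $\log|\mathcal S|\le Cr\log^{d+1}(2T)$ and $e_i\le C/T$.*

*Proof.* By (A.2), two probability measures are within $1/T$ in $\|\cdot\|$ if their integrals of all monomials of degree at most $C\log(2T)$ agree to within $c/T$. There are $O(\log^d(2T))$ such monomials. So the probability measures have a $1/T$-net, consisting of probability measures, of log-size $O(\log^{d+1}(2T))$.

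Consider a turn with $t$ tokens before its delimiter. For each head, let $\mu_g$ be the empirical distribution of the pairs $(R_g^{-t}k_{g,i},v_{g,i})$ for $i\le t$. If $t=0$, choose it arbitrarily. Attention scores depend only on relative positions. The logits during the reply are therefore obtained by running the model on $\bot$ and the reply so far, at positions $1,2,\dots$, with $t\mu_g$ added to each cache.

The surrogate does the same with $\hat t\hat\mu_g$, where $\hat t=\min\{t,T^2\}$ and $\hat\mu_g$ is a net point near $\mu_g$. It is specified by these data for the $r$ turns. This gives the size bound and causality.

We bound the error in an attention output in three steps.

1. Replacing $t$ by $\hat t$ matters only if $t>T^2$. In that case both outputs are within $C\ell/T^2\le C/T$ of $\operatorname{Att}(\mu_g,q)$.
2. Replacing $\mu_g$ by $\hat\mu_g$ costs at most $C/T$, by (A.1).
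3. Perturbing the query, and the keys and values of the current turn, costs at most $C$ times the largest error in the previous layer.

Induction over the layers gives $e_i\le C/T$. ∎

### B.3 Describing the cache as it drifts

When the user chooses the lengths, the surrogate must also be told how quickly the context grows. The next lemma does this without losing a logarithm.

**Lemma 4.** *Let $J\ge1$ be an integer. For integer sequences $0\le j_1\le\dots\le j_T\le J$, there is a rule producing integers $0\le\hat\jmath_i\le j_i$ such that:*

- *$\hat\jmath_i$ depends only on $j_1,\dots,j_i$;*
- *at most $e^{CJ}$ sequences $\hat\jmath$ occur;*
- *$\sum_i(1+j_i-\hat\jmath_i)^4\le CT$.*

*Proof.* Let $M\ge1$ be the least power of $16$ with $M\ge T/J$. The *level* $\nu(i)$ of step $i$ is the least $\nu\ge0$ such that the integer $M/16^\nu$ divides $i-1$. Start with $\hat\jmath_0=0$. Set $\hat\jmath_i=j_i$ if $j_i-\hat\jmath_{i-1}\ge2^{\nu(i)}$, and $\hat\jmath_i=\hat\jmath_{i-1}$ otherwise.

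The increment at step $i$ is either zero or at least $2^{\nu(i)}$, and the increments sum to at most $J$. At most $16^\nu J$ steps have level $\nu$. Give each possible sequence the weight $2^{J-\hat\jmath_T}\ge1$. Summing the weights bounds their number by

$$
2^J\prod_i\big(1+2^{1-2^{\nu(i)}}\big)\le2^J\exp\Big(J\sum_{\nu\ge0}16^\nu\,2^{1-2^\nu}\Big)\le e^{CJ}.
$$

The lag $j_i-\hat\jmath_i$ is always less than $2^{\nu(i)}$. If $M=1$, all lags vanish. Otherwise $JM<16T$.

Fix $\nu\le\log_{16}M$, and split the steps into consecutive intervals of length $M/16^\nu$. At the first step of each interval the lag is less than $2^\nu$. It can reach $2^{\nu+1}$ only if $j$ increases by at least $2^\nu$ within the interval. This happens in at most $J/2^\nu$ intervals. So at most $16T/32^\nu$ steps have lag at least $2^{\nu+1}$. The fourth-moment bound follows, since $\sum_\nu16^\nu/32^\nu<\infty$. ∎

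**Lemma 5.** *Let $\delta\in(0,1]$. The dialogues that follow one schedule have a causal cover with*

$$
\log|\mathcal S|\le C\Lambda/\delta,\qquad e_i\le C\delta\,(T/i)^{1/8}.
$$

*For a position-free model, the class of all dialogues has a causal cover with $\log|\mathcal S|\le C\Lambda/\delta$ and $\sum_ie_i^2\le C\delta^2T$.*

*Proof.* **A clock.** Define

$$
N_t=\max\{t,\ t^{7/8}T^{1/8}\},\qquad \sigma_t=\sum_{s\le t}\frac1{N_s}.
$$

Then $\sigma_n\le S:=8+\Lambda$. For each head let $\mu_t=N_t^{-1}\sum_{s\le t}\delta_{(k_s,v_s)}$, with $\mu_0=0$. The attention output at position $t$ is exactly $\operatorname{Att}(\mu_t,q_t)$.

Both $N_t$ and $t/N_t$ are nondecreasing. For $t\ge2$ and $|\varphi|\le1$, this gives

$$
|\mu_t(\varphi)-\mu_{t-1}(\varphi)|\le\frac1{N_t}+\frac{t-1}{N_{t-1}}-\frac{t-1}{N_t}\le\frac2{N_t}.
$$

The final bound also holds for $t=1$. Interpolate linearly to obtain measures $\mu(\sigma)$ with $\mu(\sigma_t)=\mu_t$, and keep them constant after the dialogue ends. Each function $\sigma\mapsto\mu(\sigma)(\varphi)$ is then $2$-Lipschitz and starts at zero.

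**A record.** Let $\delta_\alpha=2^{|\alpha|}\delta$. For each head and each monomial $\varphi$ of index $\alpha$, record the integers

$$
\big\lfloor\mu(j\delta_\alpha)(\varphi)/\delta_\alpha\big\rfloor,\qquad 1\le j\le S/\delta_\alpha .
$$

Given its predecessor, each integer has at most five possible values. The logarithm of the number of records is thus at most $C\sum_\alpha S/\delta_\alpha\le C\Lambda/\delta$.

Suppose two dialogues have the same record up to clock time $\sigma$. Their values of $\mu(\sigma)(\varphi)$ then differ by at most $5\delta_\alpha$. By (A.2), their measures $\mu(\sigma)$ differ in norm by at most

$$
C\delta\sum_\alpha\frac{(2\rho^2)^{|\alpha|}}{\alpha!}\le C\delta .
$$

For each $j$, and each record up to time $j\delta$ that occurs, fix one dialogue that produces it. Call that dialogue's measures at time $j\delta$ the *representatives*.

**The surrogates.** Put $j_i=\lfloor\sigma_{t_i}/\delta\rfloor$. With a fixed schedule, set $\hat\jmath_i=j_i$. In the position-free case, take $\hat\jmath_i$ from Lemma 4 with $J=\lfloor S/\delta\rfloor$. A surrogate is specified by a record and a sequence $\hat\jmath$, so $\log|\mathcal S|\le C\Lambda/\delta$.

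At step $i$, the surrogate runs the layers on the single token preceding $y_i$. It computes each attention output from the representative at time $\hat\jmath_i\delta$. The query needs the matrix $R_g^{t_i}$, which is either known from the schedule or equal to the identity. Since $\hat\jmath_i\delta\le\sigma_{t_i}$, only tokens up to position $t_i$ are involved. The cover is therefore causal.

The representative is within $C\delta(1+j_i-\hat\jmath_i)$ of $\mu_{t_i}$ in norm. Also $|\mu_{t_i}|=t_i/N_{t_i}\ge(i/T)^{1/8}$. Applying (A.1) layer by layer gives

$$
e_i\le C\delta\,(1+j_i-\hat\jmath_i)\,(T/i)^{1/8}.
$$

This proves the first claim. For the second, Cauchy–Schwarz and Lemma 4 give

$$
\sum_ie_i^2\le C\delta^2\Big(\sum_i(1+j_i-\hat\jmath_i)^4\Big)^{1/2}\Big(\sum_i(T/i)^{1/2}\Big)^{1/2}\le C\delta^2T.\qquad∎
$$

### B.4 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Part (a) follows from Lemmas 2 and 3.

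For part (b), Lemmas 2 and 5 give the factor $\exp(C\Lambda/\delta+C\delta^2T)$. If $\Lambda\le T$, take $\delta=(\Lambda/T)^{1/3}$. If $\Lambda>T$, then $\Gamma\ge T$, and the uniform distribution on $\Sigma^T$ serves as $Q$. ∎

*Proof of Corollary 1.* Every outcome in $\mathcal R_p$ has $Q$-probability at least $p^2e^{-C\Gamma}$. This proves (i).

For (ii), let $A_w$ be the set of replies that satisfy at least $(\frac12+u)r$ of the requests $w\in\{0,1\}^r$. Hoeffding's inequality gives $\mathbb E_wQ(A_w)\le e^{-2u^2r}$. Let $P_w$ be the law of the replies under the strategy used for $w$. Theorem 1 and Jensen's inequality give

$$
\mathbb E_wP_w(A_w)\le\min\{1,\ e^{C\Gamma-u^2r}\}.
$$

Integrating over $u\ge0$ bounds the expected excess over $\frac12$ by $\sqrt{C\Gamma/r}+1/\sqrt r$. ∎

## C The Response to a Message

In Appendices C and D, the maps of the transformer are twice continuously differentiable. This holds for the standard architecture.

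### C.1 Linearization at a constant context

For a token $\tau$, and heads $g$ in layer $\lambda$, define

$$
H^0(\tau)=\mathsf e(\tau),\qquad \bar v_g=\mathsf v_g(H^{\lambda-1}(\mathtt a)),\qquad H^\lambda(\tau)=F_\lambda\big(H^{\lambda-1}(\tau),(\bar v_g)_g\big).
$$

On the input $\mathtt a^t$, all values of head $g$ equal $\bar v_g$, so every hidden state is $H^\lambda(\mathtt a)$. On $\mathtt a^{s-1}\tau$, the last token has attention weight $O(1/s)$. Its hidden state is therefore $H^\lambda(\tau)+O(1/s)$.

Call an input of length $t$ *$\eta$-quiet* if $\eta t\ge1$ and at most $\eta t$ of its tokens differ from $\mathtt a$. For such an input, compare $x_1\cdots x_s$ with $\mathtt a^{s-1}x_s$. Lemma 1 gives

$$
|h_s^\lambda-H^\lambda(x_s)|\le C(\eta t/s)^{3/4}.
$$

Writing $\zeta=\eta^{3/4}$, we obtain

$$
\frac1t\sum_{s\le t}|h_s^\lambda-H^\lambda(\mathtt a)|\le C\zeta,\qquad 
\max_{s\ge t/2}|h_s^\lambda-H^\lambda(x_s)|\le C\zeta,\qquad |o_{g,t}-\bar v_g|\le C\zeta .\tag{C.1}
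$$

Let $\Phi_\tau(o)$ be the logits computed from the token $\tau$ when the outputs of all heads are set to $o=(o_g)_g$. Thus $z_t=\Phi_{x_t}((o_{g,t})_g)$. For a head $g$ in layer $\lambda$, define

$$
\Delta_{g,\tau}=\partial_{o_g}\Phi_\tau(\bar v)\big[\mathsf v_g(H^{\lambda-1}(\mathtt b))-\bar v_g\big]\in\mathbb R^\Sigma,
$$

$$
K^{\tau'}_{g,\tau}(j)=\exp\big\langle R_g^j\,\mathsf q_g(H^{\lambda-1}(\tau)),\ \mathsf k_g(H^{\lambda-1}(\tau'))\big\rangle .
$$

**Lemma 6 (Response).** *Let $\eta\le\frac12$, and let $x,x'$ be $\eta$-quiet inputs of length $t$ that end in $\tau$. Suppose they agree outside a set $W\subseteq[(1-\eta)t,\,t-1]$, on which $x$ has $\mathtt a$ and $x'$ has $\mathtt b$. Then*

$$
z'_t-z_t=\sum_g\beta_g\,\Delta_{g,\tau}+O\Big(\eta^{3/4}\frac{|W|}{t}\Big),\qquad 
\beta_g=\frac{\sum_{i\in W}K^{\mathtt b}_{g,\tau}(t-i)}{\sum_{i\le t}K^{\mathtt a}_{g,\tau}(t-i)} .
$$

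*Proof.* Put $\omega=|W|/t$. The hidden states of $x$ and $x'$ agree before position $(1-\eta)t$. By Lemma 1, they differ by $O(\omega)$ at every position outside $W$.

Fix a head and drop its index. Let $\alpha_i=e^{\langle q_t,k_i\rangle}$ and $Z=\sum_{i\le t}\alpha_i$, with primes for $x'$. Then

$$
o'_t-o_t=\frac1{Z'}\sum_{i\le t}\big[\alpha'_i(v'_i-\bar v)-\alpha_i(v_i-\bar v)\big]-\frac{Z'-Z}{Z'}\,(o_t-\bar v).
$$

Outside $W$ we have $\alpha'_i-\alpha_i=O(\omega)$. Hence $Z'-Z=O(\omega t)$, while $Z'\ge ct$. By (C.1), the last term is $O(\omega\zeta)$.

For $i\notin W$, the bracket equals

$$
\alpha'_i(v'_i-v_i)+(\alpha'_i-\alpha_i)(v_i-\bar v).
$$

The first summand is $O(\omega)$, and it vanishes for all but $2\eta t$ indices. The second sums to $O(\omega\zeta t)$, by (C.1). These indices therefore contribute $O(\omega\zeta)$ in total.

For $i\in W$, (C.1) shows that the bracket equals

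$$
K^{\mathtt b}_\tau(t-i)\big[\mathsf v(H^{\lambda-1}(\mathtt b))-\bar v\big]+O(\zeta).
$$

It also shows that $Z'=\sum_{i\le t}K^{\mathtt a}_\tau(t-i)+O(\zeta t)$. Combining these estimates gives

$$
o'_t-o_t=\beta\,\big[\mathsf v(H^{\lambda-1}(\mathtt b))-\bar v\big]+O(\omega\zeta).
$$

The two tuples of attention outputs lie within $O(\zeta)$ of $\bar v$ and within $O(\omega)$ of each other. Taylor's theorem for $\Phi_\tau$ completes the proof. ∎

### C.2 The gain is generically nonzero

We use Weyl's equidistribution theorem in the following form. If the powers of an element are dense in a compact abelian group, then averages of a continuous function along those powers converge to its Haar integral, uniformly in the starting point.

Apply this to the group generated by $(R_g,e^{-\mathrm i\theta})$. The limit

$$
\widehat K^{\tau'}_{g,\tau}(\theta)=\lim_{w\to\infty}\frac1w\sum_{j=j_0+1}^{j_0+w}K^{\tau'}_{g,\tau}(j)\,e^{-\mathrm ij\theta}
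$$

exists uniformly in $j_0$. Define the *gain*

$$
G_\tau(\theta)=\sum_g\frac{\widehat K^{\mathtt b}_{g,\tau}(\theta)}{\widehat K^{\mathtt a}_{g,\tau}(0)}\,\Delta_{g,\tau}\in\mathbb C^\Sigma .
$$

A vector is *nonconstant* if its entries are not all equal.

In a rotary architecture, fix a head with $R_g\ne I$. Fix also a unit vector $u$ and an angle $\theta\in(0,\pi]$ such that $\langle R_g^ju,u\rangle=\cos j\theta$ for all $j$. They exist by the normal form for orthogonal matrices.

**Lemma 7.** *For almost every transformer of a standard architecture, $G_\tau(0)$ is nonconstant for every token $\tau$. In the rotary case, $G_\bot(\theta)$ is also nonconstant.*

*Proof.* Each $\widehat K$ is a Haar integral over a group that does not depend on the weights. It is an entire function of the query and key vectors. Moreover $\widehat K^{\mathtt a}_{g,\tau}(0)>0$. The gains are therefore real-analytic in the weights.

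A real-analytic function on Euclidean space that is not identically zero vanishes only on a null set (Mityagin, 2020). So it suffices to exhibit one choice of weights.

Let $e_1$ be the first coordinate vector. Set $\mathsf e(\mathtt a)=0$ and $\mathsf e(\tau)=e_1$ for $\tau\neq\mathtt a$. Use these vectors for the unembedding too. Set any biases to zero, and the gains of the residual-stream normalizations to one.

Set the output matrices of all MLPs, and of all heads but one, to zero. In the rotary case, keep the head fixed above. The remaining head reads the first coordinate of the normalized state, and adds its average to the first coordinate of the residual stream.

With these weights, $\bar v=0$ and $H^\lambda(\tau)=\mathsf e(\tau)$. Normalization has a strictly positive derivative along the first axis, because its stabilizing constant is positive. For the remaining head, $\Delta_{g,\tau}$ is thus a positive multiple of the indicator vector of $\Sigma\setminus\{\mathtt a\}$. For the other heads it vanishes. Since $\widehat K^{\mathtt b}_{g,\tau}(0)>0$, every $G_\tau(0)$ is nonconstant.

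In the rotary case, let the query and key maps send $e_1$ to positive multiples of $u$. Then $K^{\mathtt b}_{g,\bot}(j)=\exp(s\cos j\theta)$. We can make $s>0$ as small as we wish by scaling the query projection or its gain. Expanding in $s$ gives

$$
\widehat K^{\mathtt b}_{g,\bot}(\theta)=\begin{cases}s/2+O(s^2),&\theta<\pi,\\ s+O(s^2),&\theta=\pi.\end{cases}
$$

This is nonzero for small $s$, so $G_\bot(\theta)$ is nonconstant. ∎

## D Controllability: Theorems 2 and 3

Fix weights that satisfy Lemma 7. Let $S_\tau$ be the Jacobian of the softmax at $\Phi_\tau(\bar v)$. Its kernel consists of the constant vectors, and every vector in its range has entries summing to zero.

For each $\tau$ there is therefore a token $y_\tau$ at which $S_\tau G_\tau(0)$ is positive. If $W$ is an interval, then

$$
\sum_g\beta_g\Delta_{g,\tau}=\frac{|W|}{t}\big(G_\tau(0)+o(1)\big)\qquad\text{as }|W|\to\infty .
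$$

By (C.1), $z_t$ and $z'_t$ lie within $O(\eta^{3/4})$ of $\Phi_\tau(\bar v)$. We can thus fix $\eta\le\frac12$, $\kappa>0$ and $w_0\ge1$ with the following property. In the setting of Lemma 6, if $W$ is an interval of length at least $w_0$, the next-token probabilities satisfy

$$
p'(y_\tau)-p(y_\tau)\ge2\kappa\,|W|/t .\tag{D.1}
$$

### D.1 A schedule that carries $k$ bits

Assume that $\Lambda\ge2\log(23/\eta)$ and $T\ge w_0^2$. Let $1\le k\le\min\{r,\sqrt{T\Lambda}\}$, and put

$$
\varepsilon=\min\Big\{\frac\eta{10},\ \frac{\eta\Lambda}{18k}\Big\}\ \ge\ \frac{\eta}{18\sqrt T}.
$$

Divide the turns into $k$ blocks of $\lfloor r/k\rfloor$ turns, followed by any leftover turns. Each block contains $m\ge T/(2k)$ generated tokens.

Pad the initial prompt with $\mathtt a$ to length $n_1=\lceil20T/\eta\rceil$. Let $n_j$ be the length at the start of block $j$, and set

$$
w_j=\lceil\varepsilon n_j\rceil,\qquad s_j=\lceil4w_j/\eta\rceil .
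$$

To send $B\in\{0,1\}^k$, the user begins block $j$ with $\mathtt a^{s_j}$ if $B_j=0$, and with $\mathtt a^{s_j-w_j}\mathtt b^{w_j}$ if $B_j=1$. All other messages are empty. The positions of the delimiters do not depend on $B$, so this is a schedule.

**The total length.** We have $\varepsilon n_j\ge\sqrt T\ge w_0$. Hence $s_j\le9\varepsilon n_j/\eta\le0.9\,n_j$. The template and the model contribute at most $2T$ tokens. The final length is at most

$$
(n_1+2T)\,e^{9k\varepsilon/\eta}\le\frac{23T}{\eta}\,e^{\Lambda/2}\le n .
$$

**The signal.** Let $t=t_i$ for a token $y_i$ in block $j$. Whatever the replies are, the following hold.

- The user has written at most $\eta t/4$ copies of $\mathtt b$.
- At most $3T\le\eta t/4$ other tokens differ from $\mathtt a$.
- The window of $w_j$ positions that encodes $B_j$ lies within the last $w_j+2T\le\eta t/2$ positions.
- We have $t\le2n_j$, so $w_j/t\ge\varepsilon/2$.

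Fix $x_0$, $B_{<j}$ and $y_{<i}$, and let $\tau$ be the token at position $t$. Let $p_i^0$ and $p_i^1$ be the probabilities that $y_i=y_\tau$ when $B_j=0$ and $B_j=1$, respectively. By (D.1),

$$
p_i^1-p_i^0\ge\kappa\varepsilon .\tag{D.2}
$$

### D.2 Proof of Theorem 2

The upper bounds follow from Corollary 1(i). For the lower bound, use Appendix D.1 with

$$
k=\big\lfloor c\min\{r,\ T^{1/3}\Lambda^{2/3}\}\big\rfloor .
$$

For $c\le1$ this is at most $\min\{r,\sqrt{T\Lambda}\}$, as required. Moreover,

$$
m\varepsilon^2\ge\min\Big\{\frac{\eta^2}{200c},\ \frac{\eta^2}{648c^3}\Big\}.
$$

Choose $c$ so small that $\exp(-m\kappa^2\varepsilon^2/2)\le10^{-3}$. Then choose $r_0$ so that $k$ and $T$ are large.

**Estimating one bit.** First take the empty initial prompt. Let $I_i$ be the indicator that $y_i=y_\tau$, where $\tau$ is the preceding token. Set $\hat B_j=1$ if

$$
\sum_{i\text{ in block }j}\Big(I_i-\frac{p_i^0+p_i^1}2\Big)>0,
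$$

and $\hat B_j=0$ otherwise. This estimate is a function of $B_{<j}$ and $y$.

By (D.2), each summand has conditional mean at least $\kappa\varepsilon/2$ when $B_j=1$. It has conditional mean at most $-\kappa\varepsilon/2$ when $B_j=0$. The Azuma–Hoeffding inequality gives $\Pr(\hat B_j\ne B_j)\le10^{-3}$.

**A short list.** Let $\mathcal L(y)$ consist of the strings $B$ for which $\hat B_j(B_{<j},y)\ne B_j$ at no more than $k/10$ indices. By Markov's inequality, the string that was sent belongs to $\mathcal L(y)$ with probability at least $0.99$.

For fixed $y$, the set of erroneous indices determines $B$ one bit at a time. Hence

$$
|\mathcal L(y)|\le\sum_{i\le k/10}\binom ki\le2^{0.47k}.
$$

**The readout.** Draw $N=\lceil2^{k/2}\rceil$ independent uniform codewords. If exactly one index has its codeword in $\mathcal L(y)$, let $\Psi(y)$ be that index. Otherwise let $\Psi(y)=0$.

Averaged over the code, the error probability is at most $0.01+N2^{-0.53k}\le0.02$. Some code therefore has at least $N/2$ indices whose error probability is at most $0.04$.

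**Other initial prompts.** Replace the empty prompt by any $x_0\in\mathcal X_0$. This changes at most $T^{1/4}$ tokens, and every $t_i$ is at least $T$. By Lemma 1, each logit changes by $O(T^{-9/16})$.

By the chain rule, the Kullback–Leibler divergence between the two laws of $y$ is $O(T\cdot T^{-9/8})$. Pinsker's inequality bounds their total variation distance by $0.06$ for large $T$. The same $N/2$ outcomes are thus forced with probability at least $0.9$ from every $x_0\in\mathcal X_0$. This gives $\mathrm{Cap}_{\rm sched}\ge\log(N/2)=\Omega(k)$. ∎

### D.3 Proof of Theorem 3

Choose a token $y^*$ with $\gamma:=(S_\bot G_\bot(\theta))(y^*)\ne0$. Put $f(t)=\operatorname{Re}(e^{\mathrm it\theta}\gamma)$. If $\theta=\pi$, then $\gamma$ is real.

**Selecting a phase.** Over long intervals of integers, the mean of $f$ tends uniformly to $0$. The mean of $f^2$ tends uniformly to $|\gamma|^2/2$, or to $|\gamma|^2$ if $\theta=\pi$. Also $|f|\ge f^2/|\gamma|$.

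There is therefore $U\ge2$ such that, on any $U$ consecutive integers, $|f|$ has mean at least $|\gamma|/3$ and $f$ has mean at most $|\gamma|/12$ in absolute value. Any such interval contains a point with $f\ge|\gamma|/8$ and a point with $f\le-|\gamma|/8$.

**The opening.** In this proof, $\eta$ and $\eta'\le\eta/4$ are small constants to be chosen. Let $n_1=\lceil(U+1)T/\eta'\rceil$. Let $I$ consist of the last $w=\lfloor\eta n_1/4\rfloor$ positions of $\{1,\dots,n_1\}$.

Include each $i\in I$ in $W$ independently, with probability $(1+\cos i\theta)/2$. By Hoeffding's inequality and a union bound, for large $T$ some realization satisfies

$$
\sum_{i\in W}K^{\mathtt b}_{g,\bot}(t-i)=\sum_{i\in I}\frac{1+\cos i\theta}2\,K^{\mathtt b}_{g,\bot}(t-i)+O(w^{2/3})
$$

for every head and every $t\in(n_1,2n_1]$. Fix this $W$. Since $\cos i\theta=\operatorname{Re}(e^{\mathrm it\theta}e^{-\mathrm i(t-i)\theta})$, the right side equals

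$$
\frac w2\Big[\widehat K^{\mathtt b}_{g,\bot}(0)+\operatorname{Re}\big(e^{\mathrm it\theta}\widehat K^{\mathtt b}_{g,\bot}(\theta)\big)\Big]+o(w),
$$

uniformly in $t$.

The opening extends $x_0$ to length $n_1$, with $\mathtt b$ on $W$ and $\mathtt a$ elsewhere. The user then appends $\mathtt a^u$, with $u<U$, before each delimiter. At most $(U+1)T\le\eta'n_1$ tokens follow the opening, so the total length is $O(T)$.

**The response.** Let $t$ be the position of a template delimiter. Let $x'$ be the dialogue up to $t$, and obtain $x$ by writing $\mathtt a$ on $W$. The hypotheses of Lemma 6 hold. In addition, $x$ is $\eta'$-quiet, so its logits are $\Phi_\bot(\bar v)+O(\eta'^{3/4})$.

We also have $w/(2t)=\frac\eta8(1+O(\eta'))+o(1)$. The logits of $x'$ are therefore

$$
\Phi_\bot(\bar v)+\frac\eta8\Big[G_\bot(0)+\operatorname{Re}\big(e^{\mathrm it\theta}G_\bot(\theta)\big)\Big]+O(\eta^{7/4}+\eta'^{3/4})+o(1).
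$$

It follows that the reply begins with $y^*$ with probability

$$
p^\circ+\frac\eta8f(t)+O(\eta^{7/4}+\eta'^{3/4})+o(1).
$$

Here $p^\circ$ depends only on the weights and $\eta$. The error is uniform over initial prompts in $\mathcal X_0$ and over all earlier replies.

Choose $\eta$, then $\eta'$, then $r_0$, so that the error is at most $\eta|\gamma|/128$. By choosing $u$ in each turn, the user can make this probability at least $p^\circ+\eta|\gamma|/128$ or at most $p^\circ-\eta|\gamma|/128$.

**The readout.** Group the turns into $k=\Omega(r)$ blocks of a sufficiently large constant size, and send one bit per block. Estimate the bit by comparing $p^\circ$ with the fraction of replies in the block that begin with $y^*$. By Azuma–Hoeffding, each estimate is wrong with probability at most $10^{-3}$. With probability at least $0.99$, at most $k/10$ estimates are wrong.

The Gilbert–Varshamov bound provides at least $2^k/\sum_{i\le k/5}\binom ki\ge2^{k/4}$ binary strings at pairwise distance greater than $k/5$. Let the readout return the nearest of these strings. Each is then forced with probability at least $0.99$ from every $x_0\in\mathcal X_0$. ∎

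## E Deterministic Decoding: Theorem 4

*Proof of (a).* Take a cover whose errors satisfy deterministic bounds $e_i\le\bar e_i$. Suppose $y$ is produced under $\xi$. Then, for some surrogate and every $i$,

$$
\hat z_i(y_i)+2\bar e_i+\xi_i(y_i)\ge\hat z_i(\tau)+\xi_i(\tau)\qquad\text{for all }\tau\ne y_i .
$$

For a fixed surrogate and a fixed $y$, these events are independent over $i$. By the Gumbel-max identity, the $i$-th event has probability at most $e^{2\bar e_i}\operatorname{softmax}(\hat z_i)(y_i)$. Summing over $y$ and over the surrogates bounds the expected count by

$$
|\mathcal S|\exp\Big(2\sum_i\bar e_i\Big).
$$

Lemma 3 gives the first bound. Lemma 5 gives $\exp(C\Lambda/\delta+C\delta T)$, and we take $\delta=\sqrt{\Lambda/T}$. If $\Lambda>T$, the trivial count $|\Sigma|^T$ suffices. ∎

*Proof of (b).* Use Appendix D.1 with $k=\lfloor c\min\{r,\sqrt{T\Lambda}\}\rfloor$. Then

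$$
m\varepsilon\ge\min\Big\{\frac{\eta}{20c},\ \frac{\eta}{36c^2}\Big\}.
$$

Choose $c$ so small that $e^{-m\kappa\varepsilon}\le0.01$.

Given the dialogue before block $j$, run both choices of $B_j$ with the same noise. As long as their replies agree, (D.2) shows that the next tokens differ with conditional probability at least $\kappa\varepsilon$. The two choices thus give different replies within the block with probability at least $0.99$. Call such a block a *split*.

Build a random path through the blocks. At a split choose $B_j$ with a fair coin, and otherwise choose $B_j=0$. For fixed $\xi$, distinct paths give distinct reply strings.

The expected number of blocks that do not split is at most $k/100$. So the path has fewer than $k/2$ splits with probability at most $0.02$. By Markov's inequality, with probability at least $0.96$ over $\xi$, the paths with at least $k/2$ splits carry at least half of the coin probability. Each such path has probability at most $2^{-k/2}$. There are therefore at least $2^{k/2-1}$ of them. ∎

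*Proof of (c).* Repeat the fixed-schedule part of Lemma 5 with $N_t=t$. Now $\sigma_n\le1+\log n$ and $|\mu_t|=1$. The cover has log-size at most $C\log(n)/\delta$, and its errors are at most $C\delta$.

Take $\delta=c\gamma$, so that every error is less than $\gamma/2$. A string decoded with margin at least $\gamma$ is then the unique greedy output of its surrogate. The number of such strings is at most $|\mathcal S|$. ∎
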